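# Understanding Exact Noise Reuse in Score Distillation: Token Obstructions and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

Noise-interpolated score distillation corrupts a generator's output with the same Gaussian noise that produced it. When the amount of reused noise sweeps an interval, zero loss requires the straight lines from noise to output to carry the teacher's marginal at every noise level. We study when a deterministic generator can meet this requirement. For token data other than a point mass, it never can. For a continuous positive density on a convex open subset of $\mathbb R^k$, embedded as a Lipschitz $C^1$ graph, a measurable generator exists if and only if $k\ge2$. On a bounded $C^1$ planar domain, every continuous positive density admits one exactly when no line cuts the domain into more than two pieces. Exact generators for bounded nonconstant data are never Lipschitz. For a fixed nondegenerate one-hot language and a fixed bounded sweeping schedule with fresh noise, the best loss of a $\Lambda$-Lipschitz categorical generator has order $\log\Lambda/\Lambda^2$. All results concern population objectives with an exact teacher.

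## 1. Introduction

Score distillation trains a fast generator by comparing its corrupted outputs with the marginals of a diffusion teacher (Luo et al., 2023; Yin et al., 2024; Luo et al., 2025). With independent corruption, the objective always has a solution: any map that sends noise to the data law has zero loss.

Jiang et al. (2026) improve distillation for language by reusing the generation noise in the corruption. Their noise-interpolated perturbations (NIP) come with a consistency theorem: if the loss tends to zero over an interval of reuse scales, the output law tends to the data law. That theorem does not say whether zero loss is attainable, or what a generator must do to approach it.

Zero loss is a strong requirement. A generator $M$ must satisfy

$$
M(U)+bU\ \overset{d}{=}\ X+bZ\qquad\text{for every }b\in\mathbb R, \tag{1}
$$

where $X$ is a data sample, $U$ and $Z$ are standard Gaussian, and $Z$ is independent of $X$. The noise $U$ determines the output, yet it must pass for independent noise at every level. Equation (1) also asks whether diffusion marginals force deterministic sampling paths to curve, since a solution realizes all of them along straight lines.

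The equation appears overdetermined. It prescribes a function of $d+1$ variables, while $M$ depends on only $d$. Our main result shows that it is nevertheless solvable for a large class of data, and locates the threshold.

**Theorem 1** (Dimension threshold)**.** *Let $1\le k\le d$. Let $W$ have a continuous positive density on a convex open set $\Omega\subset\mathbb R^k$, and let $X=(W,g(W))$, where $g:\Omega\to\mathbb R^{d-k}$ is Lipschitz and $C^1$. Then Eq. (1) has a Borel solution if and only if $k\ge2$. If $X$ is instead nonconstant and takes finitely many values, Eq. (1) has no Borel solution.*

The first case includes every mixture of finitely many nondegenerate Gaussians in dimension at least two, as well as curved low-dimensional models of images. The second is the case of language.

We make three contributions:

- We construct deterministic generators that reproduce all diffusion marginals exactly. On any countable set of noise levels, they extend to samplers whose output does not depend on the number of steps.
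- We identify a geometric obstruction that excludes token data and makes our existence criterion sharp for bounded $C^1$ planar domains.
- We determine the optimal NIP loss of Lipschitz categorical generators up to constants that depend on the language and schedule.

## 2. Preliminaries

**Data and teacher.** Let $X\sim p$ take values in $\mathbb R^d$. Throughout, $U,Z,\xi$ are standard Gaussian vectors with density $\phi$, and $Z,\xi$ are independent of each other and of all other variables. The teacher marginals are $P_\sigma=\mathrm{Law}(X+\sigma Z)$.

A *language* is a law on one-hot sequences of length $L$ over $V$ tokens that is not a point mass. Here $d=LV$. A *categorical generator* is a Borel map into the product of simplices $\mathcal C$. We write $\widehat M$ for its one-hot argmax decoding, with a fixed tie rule.

**Noise-interpolated queries.** After division by the signal coefficient, the NIP objective is

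$$
\mathcal L_\nu(M)=\int D_{\rm KL}\!\left(\mathrm{Law}(M(U)+bU+c\xi)\,\middle\|\,P_{\sqrt{b^2+c^2}}\right)\nu(db,dc). \tag{2}
$$

The *schedule* $\nu$ is a probability measure on a compact subset of $[0,\infty)\times(0,\infty)$ and absorbs the loss weights. Independent corruption has $b\equiv0$. A fixed matching boundary has $b\equiv b_0>0$.

We call $\nu$ *sweeping* if its $b$-marginal dominates a positive multiple of Lebesgue measure on a nondegenerate compact interval $I\subset(0,\infty)$. The capped schedule of Jiang et al. (2026) is sweeping whenever its weighted sampling density is bounded below on an interval where the cap is active.

**Exact generators.** A coupling $(X,U)$ is *matched* if $X+bU\overset d=X+bZ$ for every real $b$. A Borel solution of Eq. (1) is an *exact generator* for $p$. Equivalently, $M(U)\sim p$ and $(M(U),U)$ is matched.

**Lemma 1.** *A coupling is matched if and only if $\omega\cdot X$ and $\omega\cdot U$ are independent for every $\omega\in\mathbb R^d$. An exact generator has zero loss for every schedule. Conversely, zero loss for one sweeping schedule implies exactness.*

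For example, rotation by a right angle is an exact generator for $\mathcal N(0,I_2)$. The converse in Lemma 1 is the analytic-continuation argument of Jiang et al. (2026, Proposition 2). Appendix A discusses further related work, and Appendices B–E contain the proofs.

## 3. Understanding Why Language Admits No Exact Generator

### 3.1. Matching is a local condition on the data

Gaussian corruption mixes all parts of the data distribution. Nevertheless, matching at every level implies differential identities that can be tested on separated parts of the support one at a time.

**Theorem 2** (Separated events are independent of the noise)**.** *Let $(X,U)$ be matched, with $X$ in a compact set $K$. If $D$ is a single point, or is both open and closed in $K$, then the event $\{X\in D\}$ is independent of $U$.*

*Consequently, a compactly supported law with an exact generator has connected support and is either atomless or a point mass. If $K$ is finite, every matched coupling is independent.*

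No continuity is assumed of the generator. The obstruction also holds for any finite codebook, including learned embeddings.

> **Finding 1: A sweeping NIP objective has no zero-loss solution for language.** Exact matching makes the text independent of the noise that is supposed to determine it.

### 3.2. The best loss of a categorical generator

Let $\mathcal L_\nu^*(\Lambda)$ be the infimum of Eq. (2) over $\Lambda$-Lipschitz categorical generators.

**Theorem 3** (Optimal loss)**.** *Fix a language $p$ and a schedule $\nu$. For all sufficiently large $\Lambda$,*

$$
\mathcal L_\nu^*(\Lambda)\ \begin{cases}=0,& b\equiv b_0>0,\\ \asymp\Lambda^{-2},& b\equiv0,\\ \asymp\Lambda^{-2}\log\Lambda,&\nu\text{ sweeping}.\end{cases}
$$

*The constants depend on $p,L,V,\nu$. Moreover, if $\nu$ is sweeping and categorical generators $M_n$ satisfy $\mathcal L_\nu(M_n)\to0$, then for every fixed categorical generator $M_0$,*

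$$
\Pr\big(\widehat M_n(U)=\widehat M_0(U)\big)\longrightarrow\sum_xp(x)\Pr\big(\widehat M_0(U)=x\big). \tag{3}
$$

The logarithm comes from oscillation. To reach loss $\varepsilon$, the decoded output must vary with the noise at frequencies of order at least $\sqrt{\log(1/\varepsilon)}$. A Lipschitz generator passes through soft predictions at each switch, and the teacher detects these predictions.

> **Finding 2: Vanishing loss erases any fixed pairing of noise and text.** By Eq. (3), agreement with a teacher-trajectory initialization falls to chance along every minimizing sequence of a sweeping objective.

## 4. Constructing Exact Generators

We start from the independent coupling and make the noise increasingly informative about the sample. Every modification preserves all the diffusion marginals exactly.

### 4.1. Perturbations that no query detects

If $j$ is a divergence-free field on the data space, adding $j(x)\cdot\nabla\psi(u)$ to a joint density changes none of the laws of $X+bU$. When $\psi$ oscillates rapidly, related perturbations move conditional probability back and forth between two data points as $u$ varies. Such an exchange is available under the following condition.

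Two distinct points of an open set $\Omega\subset\mathbb R^k$ are *linked* if a closed polygonal path in $\Omega$ meets some hyperplane exactly twice, crossing it at right angles at those two points. We call $\Omega$ *linked* if every pair of distinct points is linked.

Convex open sets are linked when $k\ge2$, by a thin rectangle. Star-shaped open sets are linked when $k\ge3$. To see this, join the two points through the star center, choose a hyperplane containing this path, and shift the path slightly to both sides.

### 4.2. Existence for one-step and few-step generation

**Theorem 4** (Exact generators)**.** *Let $2\le k\le d$. Let $W$ have a continuous positive density on a linked open set $\Omega\subset\mathbb R^k$, and let $X=(W,g(W))$ with $g:\Omega\to\mathbb R^{d-k}$ of class $C^1$. For every countable set $\mathcal A\subset\mathbb R$ containing $0$, there are an exact generator $M$ and Borel maps $m_a$, $a\in\mathcal A$, such that*

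$$
m_a\big(U+aM(U)\big)=M(U)\quad\text{almost surely}. \tag{4}
$$

In noise-scaled coordinates, the DDIM update (Song et al., 2021) is

$$
S_{a'}=S_a+(a'-a)\,m_a(S_a),\qquad S_0=U. \tag{5}
$$

Equation (4) gives $S_a=U+aM(U)$ on every finite grid in $\mathcal A$. All such samplers therefore predict the same output, which has exactly the data law. Their common straight path has the teacher's marginal at every real level. The maps $m_a$ need not equal the teacher's denoisers.

### 4.3. Sharpness of the geometric condition

Connectedness alone is insufficient. For a compact set $K$ and an open half-space $H$, a *piece* of $K\cap H$ is a subset that is relatively open and closed. Call $(x_1,x_2)\in K^2$ *blocked* if, for every unit vector $e$, some half-space $H$ with normal $e$ or $-e$ has a piece containing $x_1$ but not $x_2$.

**Theorem 5** (Blocked pairs and planar domains)**.**

*(a) If $K$ has a blocked pair, there are $r,\delta>0$ such that no law on $K$ giving mass at least $1/2-\delta$ to each ball $B(x_i,r)$ has an exact generator.*

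*(b) Let $\Omega\subset\mathbb R^2$ be a bounded connected $C^1$ domain. Every continuous positive density on $\Omega$ has an exact generator if and only if $\Omega\cap H$ is connected or empty for every open half-plane $H$.*

The condition in (b) is the two-piece property of Banchoff (1971). An annulus satisfies it and a horseshoe does not.

There is also a limit to the regularity that Theorem 4 could provide.

**Proposition 1.** *A compactly supported law with a globally Lipschitz exact generator is a point mass.*

## 5. Consequences for Language Distillation

**More steps do not remove the obstruction.** Even a single segment of Eq. (5) cannot follow the teacher throughout its length.

**Corollary 1.** *Let $p$ be a language, $S$ a random vector, $a_0\in\mathbb R$, and $m:\mathbb R^d\to\mathcal C$ a Borel map. The identity $S+(a-a_0)m(S)\overset d=Z+aX$ cannot hold for all $a$ in a nondegenerate interval.*

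*Proof.* Put $X'=m(S)$ and $U'=S-a_0X'$. Since $X$ and $X'$ are bounded, both characteristic functions are entire in $a$. Thus $U'+aX'\overset d=Z+aX$ for all real $a$. Taking $a=0$, and then dividing by $a\to\infty$, shows that $U'$ is standard Gaussian and $X'\sim p$.

The coupling $(X',U')$ is matched, so it is independent by Theorem 2. The conditional law of $X'$ given $S=U'+a_0X'$ then charges every sequence in the support of $p$. This contradicts $X'=m(S)$. □

**A noise floor does remove it.** Suppose the generator may have real-valued outputs, and the teacher condition accounts for a small amount of noise in them.

**Corollary 2.** *For every language and every $\sigma_0>0$, there is a Borel map $M:\mathbb R^d\to\mathbb R^d$ such that*

$$
M(U)+bU+c\xi\sim P_{\sqrt{\sigma_0^2+b^2+c^2}}\qquad\text{for all }b,c.
$$

*Its argmax law is within $LVe^{-1/(4\sigma_0^2)}$ of $p$ in total variation.*

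*Proof.* Apply Theorem 4 to $P_{\sigma_0}$ on $\Omega=\mathbb R^d$. A given wrong token overtakes the correct one with probability $\Pr(\mathcal N(0,2\sigma_0^2)\ge1)\le e^{-1/(4\sigma_0^2)}$. Take a union bound. □

## 6. Discussion

Reusing the generation noise makes the solvability of score distillation depend on the geometry of the data. Token data permit exact matching at a fixed boundary but not across an interval of boundaries. The continuous data of Theorem 4 permit exact matching at all boundaries at once, so their diffusion marginals do not force curved paths.

These are results about existence and approximation, and they give no training guarantee. The exact generators come from a category argument, and we do not know whether they can be made continuous. Equation (4) is proved for countably many levels, so paths may cross at other levels. Above dimension two, we have not shown that the linked and blocked conditions are complementary. The constants in Theorem 3 may grow rapidly with sequence length and vocabulary size.

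## AI use statement

This manuscript, including its proofs, was written by an AI system. It reports no experiments.

## A. Related Work

### A.1. Distillation and straight paths

The closest work is Jiang et al. (2026), which introduces the objective and proves that it identifies the endpoint law. Le Van Kiem et al. (2026) prove identification for independently corrupted token generators. Salmona et al. (2022) use Gaussian isoperimetry to show that separated modes require large Lipschitz constants. The same mechanism gives the $b\equiv0$ case of Theorem 3. The fixed-boundary case uses the flow map of Kim and Milman (2012).

Rectified flow (Liu et al., 2023) straightens paths by repeatedly changing the coupling, which generally changes the intermediate marginals. Tsimpos and Marzouk (2025) relate straightness of affine interpolants to deterministic couplings. Tsimpos et al. (2026) study which processes with independent endpoints induce straight flows. Our problem prescribes every intermediate marginal and asks for a deterministic coupling.

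### A.2. Projections and convex integration

Goldfeld and Greenewald (2021) use the Gaussian rotation example to show that independence along common projections does not imply independence. Deterministic couplings approximate arbitrary couplings when the source is atomless (Pratelli, 2007), but this gives only approximate matching. Gutmann et al. (1991) replace densities bounded by one with indicator functions while preserving finitely many projections.

Our undetectable perturbations are dual to the equations of John (1938) for line integrals. Successive lamination and the Baire argument are standard methods of convex integration (Dacorogna and Marcellini, 1997; Müller and Šverák, 2003; De Lellis and Székelyhidi, 2009). The ingredients specific to our problem are the local identity in Lemma 2 and the exchange in Lemma 3.

## B. Rigidity of Matched Couplings

### B.1. Proof of Lemma 1

A coupling with $X\sim p$ is matched exactly when

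$$
\mathbb E\,e^{i\omega\cdot X+ib\,\omega\cdot U}=\widehat p(\omega)\,e^{-b^2|\omega|^2/2}\qquad\text{for all }\omega,b. \tag{6}
$$

Replace $(\omega,b)$ by $(t\omega,t'/t)$ with $t\ne0$. Then Eq. (6) says that the joint characteristic function of $\omega\cdot X$ and $\omega\cdot U$ factors at $(t,t')$. Factorization at $t=0$ is automatic. This proves the first claim.

Adding $c\xi$ to Eq. (1) shows that exact generators have zero loss. Conversely, suppose a sweeping loss vanishes. Cancelling the characteristic function of $c\xi$ gives Eq. (6), with $M(U)$ on the left, for almost every $b\in I$. Both sides are entire in $b$, so the identity holds for all $b$. □

### B.2. The local identity

**Lemma 2.** *Let $(X,U)$ be matched with $X$ in a compact set $K$, and let $e$ be a unit vector. Suppose $\chi$ is either the indicator of a point, or*

$$
\chi(x)=f(e\cdot x)\mathbf 1_D(x),
$$

*where $D$ is a piece of $K\cap\{e\cdot x>t\}$ and $f$ is smooth and vanishes on $(-\infty,t']$ for some $t'>t$. Then*

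$$
\mathbb E\big[(\chi(X)-\mathbb E\chi(X))\,e^{i\lambda e\cdot U}\big]=0\qquad\text{for all }\lambda\in\mathbb R. \tag{7}
$$

*Proof.* We first show that for $F\in C_c^\infty(\mathbb R^d)$ and $n\ge1$,

$$
\mathbb E\big[\big((U+iZ)\cdot\nabla\big)^nF(X)\big]=0. \tag{8}
$$

By Lemma 1, the circular complex Gaussian $\omega\cdot(U+iZ)$ is independent of $\omega\cdot X$, and its $n$th power has mean zero. So Eq. (8) holds for $F(x)=e^{i\omega\cdot x}$. Fourier inversion gives the general case.

Consider a piece $D$. Let $f_n$ be the $n$-fold primitive of $f$ that vanishes on $(-\infty,t']$, and choose $t<t''<t'$. The sets $D\cap\{e\cdot x\ge t''\}$ and $(K\setminus D)\cap\{e\cdot x\ge t''\}$ are disjoint and compact. Choose $\zeta\in C_c^\infty$ equal to $1$ near the first and $0$ near the second, and put $F=\zeta\,f_n(e\cdot x)$. Then $F=f_n(e\cdot x)$ near each point of $D$, and $F=0$ near each point of $K\setminus D$. Equation (8) becomes

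$$
\mathbb E\big[\chi(X)\,(e\cdot(U+iZ))^n\big]=0. \tag{9}
$$

For a point $x_0$, take $F_r(x)=\zeta((x-x_0)/r)\,(e\cdot(x-x_0))^n/n!$ with $\zeta=1$ near $0$. Its $n$th derivatives are bounded uniformly in $r$. As $r\to0$ they converge to $e^{\otimes n}$ at $x_0$ and to zero elsewhere. Dominated convergence again gives Eq. (9).

Summing the exponential series in Eq. (9) yields $\mathbb E[\chi(X)e^{i\lambda e\cdot U}e^{-\lambda e\cdot Z}]=\mathbb E\chi(X)$. Integrating out $Z$ gives Eq. (7). □

### B.3. Proofs of Theorems 2 and 1

Let $D$ be open and closed in $K$. For each $e$, choose $t<t'<\min_Ke\cdot x$ and $f=1$ on the projection of $K$. Lemma 2 then applies to $\chi=\mathbf 1_D$, as it does when $D$ is a point. Hence

$$
\mathbb E[\mathbf 1_D(X)e^{i\eta\cdot U}]=p(D)e^{-|\eta|^2/2}\qquad\text{for all }\eta\in\mathbb R^d, \tag{10}
$$

which is the asserted independence. If $X=M(U)$, the event is also determined by $U$, so $p(D)\in\{0,1\}$. The remaining claims of Theorem 2 follow.

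In Theorem 1, the finite case follows from Theorem 2 and the case $k\ge2$ follows from Theorem 4. Let $k=1$. Since $g$ is Lipschitz, $w\mapsto\eta\cdot(w,g(w))$ is strictly increasing for every $\eta$ in a neighborhood of the first coordinate vector. For these $\eta$, the projection $\eta\cdot X$ determines $X$, so Lemma 1 gives Eq. (10) for every Borel set $D$. Both sides are real analytic in $\eta$, so Eq. (10) holds everywhere. Every matched coupling is therefore independent, and no exact generator exists. □

### B.4. Proof of Proposition 1

Let $M$ be exact and $\Lambda$-Lipschitz. For $|a|<1/\Lambda$, the map $u\mapsto u+aM(u)$ is a bi-Lipschitz bijection of $\mathbb R^d$. It sends $\phi$ to the density $y\mapsto\mathbb E\phi(y-aX)$.

By change of variables, there is a point $u$ such that for every rational $|a|<1/\Lambda$,

$$
G(a)\det(I+a\,DM(u))=1,\qquad G(a)=\mathbb E\,e^{-a\,u\cdot\Delta-a^2|\Delta|^2/2},\qquad\Delta=M(u)-X.
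$$

Since $\Delta$ is bounded, $G$ is entire, and the identity holds for all complex $a$. The determinant is thus a polynomial without zeros, so it is identically $1$. Hence $G\equiv1$. For real $a$ the integrand is at most $e^{|u|^2/2}$, and letting $a\to\infty$ gives $\Pr(\Delta=0)=1$. □

## C. Construction of Exact Generators

Write $\Gamma(w)=(w,g(w))$, and identify $e\in\mathbb R^k$ with $(e,0)\in\mathbb R^d$. Then $e\cdot\Gamma(w)=e\cdot w$.

### C.1. Invisible perturbations

Call $h\in C_c(\Omega\times\mathbb R^d)$ *invisible* if the image of $h(w,s)\,dw\,ds$ under $(w,s)\mapsto s+a\Gamma(w)$ is zero for every real $a$. Invisible functions form a vector space that is preserved by the shears $s\mapsto s+a\Gamma(w)$. Both marginals of an invisible function vanish: take $a=0$, or divide the map by $a\to\infty$.

Let $j\in C_c^\infty(\Omega;\mathbb R^k)$ be divergence-free, $\psi\in C_c^\infty(\mathbb R^d)$, and $a_0\in\mathbb R$. Then

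$$
h(w,s)=\big(D\Gamma(w)j(w)\big)\cdot\nabla\psi\big(s+a_0\Gamma(w)\big) \tag{11}
$$

is invisible. Indeed, for $a\ne a_0$ its image has density at $y$ equal to

$$
\frac1{a_0-a}\int j(w)\cdot\nabla_w\big[\psi(y+(a_0-a)\Gamma(w))\big]\,dw=0.
$$

The case $a=a_0$ follows by continuity.

### C.2. Exchanging mass between linked points

Call a pair *$r$-linked* if it has a linking path with two further properties. The closed $r$-neighborhood of the path lies in $\Omega$. Within distance $3r$ of the hyperplane, the path consists only of its two perpendicular crossings. Every linked pair is $r$-linked for all sufficiently small $r$.

If $\Omega$ is linked, one value of $r$ works for all distinct pairs in a compact set $K\subset\Omega$. For sufficiently close pairs, use a rectangle of fixed height. The remaining pairs form a compact set. Near each of them, a similarity close to the identity transports its linking path to any nearby pair, with $r$ replaced by $r/2$. A finite cover proves the claim.

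**Lemma 3** (Exchange)**.** *Let $w_1,w_2$ be $r$-linked, with unit normal $e$ to the hyperplane. Let $\theta$ be continuous and supported in $B(0,r/4)$, let $\chi\in C_c^\infty(\mathbb R^d)$, and let $o$ be continuous and $2\pi$-periodic with mean zero. There are invisible functions*

$$
h_\lambda(w,s)=\big[\theta(w-w_1)-\theta(w-w_2)\big]\chi(s)\,o(\lambda e\cdot s)+E_\lambda(w,s),
$$

*where $E_\lambda\to0$ uniformly as $\lambda\to\infty$, with support in a fixed compact subset of $\Omega\times\mathbb R^d$.*

*Proof.* Orient the linking path $\gamma$ in direction $e$ at $w_1$. It then has direction $-e$ at $w_2$. Write points of $\mathbb R^k$ as $z+te$ with $z\perp e$. Let $\vartheta(z+te)=\vartheta_1(z)\vartheta_2(t)$, where both factors are smooth and supported within radius $r/2$, and $\int\vartheta_2=1$. Define

$$
j(w)=\oint\vartheta(w-\gamma(\tau))\,\gamma'(\tau)\,d\tau.
$$

This field is supported in the $r$-neighborhood of the path. It is divergence-free because the path is closed.

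Within distance $2r$ of the hyperplane, only the two crossings contribute to $j$. So for continuous $G$ supported in $(-r,r)$,

$$
G(e\cdot(w-w_1))\;e\cdot j(w)=\theta'(w-w_1)-\theta'(w-w_2),\qquad\theta'(z+te)=\vartheta_1(z)G(t).
$$

Finite sums of such products $\theta'$ approximate $\theta$ uniformly. On the support of $j$, the factor $G(e\cdot(w-w_1))$ is a uniform limit of finite linear combinations of exponentials $e^{i\beta e\cdot w}$. The function $o$ is a uniform limit of trigonometric polynomials with no constant term. By linearity and taking real parts, it suffices to approximate

$$
(e\cdot j(w))\,e^{i\beta e\cdot w}\,\chi(s)\,e^{in\lambda e\cdot s},\qquad\beta\in\mathbb R,\quad n\in\mathbb Z\setminus\{0\}. \tag{12}
$$

In Eq. (11), take $\psi(s)=\chi(s)e^{in\lambda e\cdot s}/(in\lambda)$ and $a_0=\beta/(n\lambda)$. Since $e\cdot D\Gamma j=e\cdot j$, the result differs from Eq. (12) by $O(1/\lambda)$ uniformly. For large $\lambda$, it is supported where $w$ is within $r$ of the path and $s$ is within $1$ of $\operatorname{supp}\chi$. Refining the finite approximations sufficiently slowly as $\lambda\to\infty$ completes the proof. □

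### C.3. Making the state nearly determine the sample

Let $\mathcal S$ be the set of laws of $(W,U)$ that have the prescribed marginals, have a continuous positive density on $\Omega\times\mathbb R^d$, and make $(\Gamma(W),U)$ matched. It contains the independent coupling. Define

$$
\mathcal D_a(\mu)=\inf_{m\in C_b(\mathbb R^d;\mathbb R^k)}\int\min\{1,|w-m(u+a\Gamma(w))|\}\,d\mu(w,u).
$$

Allowing bounded Borel maps $m$ does not change the infimum, because bounded continuous maps are dense in $L^1$.

**Lemma 4.** *For $\mu\in\mathcal S$, $a\in\mathbb R$, and $0<\varepsilon<1/4$, every weak neighborhood of $\mu$ contains some $\mu'\in\mathcal S$ with $\mathcal D_a(\mu')\le6\varepsilon$.*

*Proof.* Let $f(w,s)$ be the density of $\mu$ in the coordinates $s=u+a\Gamma(w)$. Adding an invisible function keeps the law in $\mathcal S$, provided the density stays positive.

*Initial decomposition.* Choose $\zeta\in C_c(\Omega\times\mathbb R^d;[0,1])$ with $\int\zeta f\ge1-\varepsilon$, and put $F=(1-2\varepsilon)\zeta f$. Let $K$ be the projection of its support to $\Omega$. Take $r\le\varepsilon$ so small that all distinct pairs in $K$ are $r$-linked. Let $\theta$ be a continuous probability density supported in $B(0,r/4)$.

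Convolve $F$ with $\theta$ in $w$, take a Riemann sum for the convolution, and approximate by a step function in $s$. This gives

$$
B(w,s)=\sum_Q\mathbf 1_Q(s)\sum_i\alpha_{Q,i}\,\theta(w-w_i), \tag{13}
$$

with finitely many disjoint cubes $Q$, finitely many distinct centers $w_i\in K$, and weights $\alpha_{Q,i}\ge0$.

All these approximations are supported in a fixed compact set, on which $f$ has a positive lower bound. For small $r$ and fine grids we therefore have $|B-F|\le\varepsilon f$. The remainder $R=f-B$ satisfies $R\ge\varepsilon f$ and $\int R\le4\varepsilon$.

*Removing one weight.* We maintain a decomposition $f=B+R$ in which $B$ has the form (13) and $R$ has a positive lower bound on each compact set. Suppose a cube $Q$ has two positive weights $\alpha_1,\alpha_2$, at centers $w_1,w_2$.

Choose a smooth $\chi$ with values in $[0,1]$, supported inside $Q$ and equal to $1$ on a subcube of nearly full volume. Choose a continuous mean-zero periodic function $o$ with values in $[-\alpha_1,\alpha_2]$ that equals the two endpoint values on two intervals filling nearly the whole period.

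Add the function $h_\lambda$ of Lemma 3 to $f$. The two weights become

$$
\alpha_1+\chi(s)\,o(\lambda e\cdot s)\ge0,\qquad\alpha_2-\chi(s)\,o(\lambda e\cdot s)\ge0.
$$

For large $\lambda$ we have $R+E_\lambda\ge R/2$, so the new law belongs to $\mathcal S$. It tends weakly to the old law by the Riemann–Lebesgue lemma.

On an open subset of $Q$ of nearly full volume, both new weights are locally constant and one is zero. Fill nearly all of this subset with finitely many disjoint cubes on which the weights are constant. Move $E_\lambda$, together with the nonnegative bump terms over the rest of $Q$, into the remainder.

We have replaced $Q$ by finitely many cubes, each with one fewer positive weight. Both the weak change in the law and the increase in $\int R$ can be made arbitrarily small.

*Conclusion.* Repeat this operation with summable tolerances. It terminates, since the tree of cubes is finitely branching and has bounded depth. We obtain a law in the given neighborhood with $\int R\le5\varepsilon$ and at most one positive weight per cube. Let $m(s)$ be the corresponding center on each cube, and zero where there is none. The bump terms contribute at most $r\le\varepsilon$ to $\mathcal D_a$, and the remainder contributes at most $5\varepsilon$. □

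### C.4. Proof of Theorem 4

The laws in $\mathcal S$ have fixed marginals on the Polish space $\Omega\times\mathbb R^d$. Their weak closure $\overline{\mathcal S}$ is therefore compact and metrizable. Since $\Gamma$ is continuous, every law in $\overline{\mathcal S}$ has the prescribed marginals and is matched.

Each $\mathcal D_a$ is an infimum of weakly continuous functionals, so $\{\mathcal D_a<1/n\}$ is open in $\overline{\mathcal S}$. It is dense by Lemma 4. Baire's theorem gives a law in $\overline{\mathcal S}$ with $\mathcal D_a=0$ for every $a\in\mathcal A$.

Under this law, $W$ is a limit in probability of functions of $U+a\Gamma(W)$. Passing to an almost surely convergent subsequence gives a Borel map $m_a$ with

$$
\Gamma(W)=m_a(U+a\Gamma(W))\quad\text{almost surely}.
$$

Set $M=m_0$. Then $M(U)=\Gamma(W)$, so $M$ is exact and Eq. (4) holds. □

## D. Blocked Pairs and Planar Domains

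### D.1. Proof of Theorem 5(a)

Fix a direction $e_0$. Choose a sign $\varsigma$, a half-space $H=\{\varsigma e_0\cdot x>t\}$, and a piece $D$ containing $x_1$ but not $x_2$. Choose $\epsilon>0$ and a smooth $f$ that vanishes on $(-\infty,t+2\epsilon]$ and equals $1$ near $\varsigma e_0\cdot x_1$.

For $e$ close to $e_0$, the set $K\cap\{\varsigma e\cdot x>t+\epsilon\}$ lies in $H$, and its intersection with $D$ is a piece. Lemma 2 therefore applies to $f(\varsigma e\cdot x)\mathbf 1_D(x)$. On $K$, this function equals $1$ near $x_1$ and $0$ near $x_2$, uniformly for $e$ close to $e_0$.

Combine finitely many of these functions with a smooth partition of unity on the sphere. We obtain $\chi(x,e)$ and disjoint balls $B_i=B(x_i,r)$ with three properties:

- Equation (7) holds for $\chi(\cdot,e)$ in direction $e$, for every matched coupling on $K$.
- The function equals $1$ on $K\cap B_1$ and $0$ on $K\cap B_2$.
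- Each derivative in $e$ is bounded uniformly in $x$.

Extend $\chi(x,\cdot)-\mathbf 1_{B_1}(x)$ from the sphere using a smooth radial cutoff, and expand it in a Fourier series on $[-\pi,\pi]^d$. This gives

$$
\chi(x,e)=\mathbf 1_{B_1}(x)+\sum_{n\in\mathbb Z^d}\rho_n(x)e^{in\cdot e},\qquad\sum_n\sup_K|\rho_n|\le C.
$$

Every $\rho_n$ vanishes on $K\cap(B_1\cup B_2)$. Neither $r$ nor $C$ depends on the data law.

Suppose $M$ is exact and $p(B_i)\ge1/2-\delta$ for both $i$. Define

$$
v=(\mathbf 1_{B_1}\circ M-p(B_1))\,\phi,\qquad v_n=(\rho_n\circ M-\mathbb E\rho_n(X))\,\phi.
$$

Equation (7) gives $\widehat v(\eta)=-\sum_ne^{in\cdot\eta/|\eta|}\,\widehat v_n(\eta)$ for $\eta\ne0$. Since $\phi\le1$, we have $\|v_n\|_2\le\sqrt{2\delta}\,\sup_K|\rho_n|$. Plancherel's theorem yields $\|v\|_2\le C\sqrt{2\delta}$.

On the other hand, $|v|\ge(1/2-\delta)\phi$ everywhere. These bounds are incompatible for small $\delta$. □

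### D.2. Proof of Theorem 5(b)

Suppose the half-plane condition holds. Given two points, let $e$ be a unit normal to the line through them. Their small translates by $\epsilon e$ can be joined by a polygonal path in $\Omega$ on one side of the line. Their translates by $-\epsilon e$ can be joined on the other side. Thus $\Omega$ is linked, and Theorem 4 applies.

Conversely, suppose $\Omega\cap H$ has distinct components $D_1,D_2$, where $H=\{e\cdot x>t\}$. Since $\Omega$ is connected, both components accumulate on the line $\partial H$. They therefore contain points $x_1,x_2$ at a common level $e\cdot x_1=e\cdot x_2>t$.

Put $K=\overline\Omega$. The set $K\cap H$ is a manifold with boundary whose interior is $\Omega\cap H$. Hence $x_1$ and $x_2$ lie in different components of $K\cap H$, and these components are pieces. In any direction other than $\pm e$, the two points have different projections, so some half-plane contains $x_1$ and excludes $x_2$.

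The pair is blocked. Apply part (a) to a continuous positive density with nearly half its mass near each point. □

## E. Optimal Loss for Categorical Generators

We prove Theorem 3. Constants $C$ and $c_i>0$ depend only on $p,L,V,\nu$. We abbreviate $M(U)$ to $M$ inside expectations.

### E.1. Small loss forces high-frequency decisions

Let $\nu$ be sweeping and $\mathcal L_\nu(M)\le\varepsilon$, with $\varepsilon>0$ small. Let $\bar c$ bound the fresh-noise scale on the support of $\nu$. Write $\ell(b)$ for the divergence in Eq. (2) at $(b,\bar c)$. Adding independent noise decreases KL divergence, so $\int_I\ell(b)\,db\le C\varepsilon$.

*The outputs are nearly one-hot.* The second moments of the student and teacher queries differ by

$$
\mathbb E|M|^2-L+2b\,\mathbb E[M\cdot U].
$$

Their fourth moments are uniformly bounded. By Cauchy–Schwarz and $\int(\sqrt q-\sqrt{q'})^2\le D_{\rm KL}(q\|q')$, the difference has magnitude at most $C\sqrt{\ell(b)}$. It is affine in $b$, so its constant term is $O(\sqrt\varepsilon)$.

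At each position, $1-\max_vM_{iv}\le1-|M_i|^2$. Therefore

$$
\mathbb E|M-\widehat M|\le2\,\mathbb E(L-|M|^2)\le C\sqrt\varepsilon. \tag{14}
$$

*The decisions have little low-frequency content.* For each of the $n=V^L$ sequences $x$, define

$$
A_x(\eta)=\mathbb E\big[(\mathbf 1_{\widehat M=x}-p(x))e^{i\eta\cdot U}\big].
$$

For $a=1/b$ in $J=\{1/b:b\in I\}$, put

$$
T(a)=\sum_xe^{ia\eta\cdot x}A_x(\eta)=\mathbb Ee^{i\eta\cdot(U+a\widehat M)}-\mathbb Ee^{i\eta\cdot(Z+aX)}.
$$

Replace $\widehat M$ by $M$ using Eq. (14), apply Pinsker's inequality, and cancel the fresh-noise characteristic function. This gives $\int_J|T|\le C\sqrt\varepsilon\,e^{C|\eta|^2}$.

The operator $\prod_{x'\ne x}(\partial_a-i\eta\cdot x')$ removes every term of $T$ except the one indexed by $x$. Fix $\varphi\in C_c^\infty(\operatorname{int}J)$ with integral one. Apply the operator, integrate against $\varphi(a)e^{-ia\eta\cdot x}$, and integrate by parts to obtain

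$$
|A_x(\eta)|\prod_{x'\ne x}|\eta\cdot(x-x')|\le C\sqrt\varepsilon\,e^{C|\eta|^2}.
$$

Choose $R=c_1\sqrt{\log(1/\varepsilon)}$ so that the right side is at most $C\varepsilon^{1/3}$ on $|\eta|\le R$. In this ball, $|A_x|\le C\varepsilon^{1/6}$ outside the slabs $|\eta\cdot(x-x')|\le\varepsilon^{1/(6n)}$. The slabs occupy volume at most $CR^{d-1}\varepsilon^{1/(6n)}$ of the ball, and $|A_x|\le1$. Thus

$$
\int_{|\eta|\le R}|A_x(\eta)|^2\,d\eta\longrightarrow0\qquad(\varepsilon\to0), \tag{15}
$$

uniformly in $M$.

No regularity of $M$ has been used. Along a minimizing sequence, the functions $(\mathbf 1_{\widehat M=x}-p(x))\phi$ therefore converge weakly to zero in $L^2$. They are dominated by $\phi$, so their integrals against any bounded Borel function also tend to zero. Testing against $\mathbf 1_{\widehat M_0=x}$ and summing over $x$ proves Eq. (3).

### E.2. Lower bounds

Now let $M$ be $\Lambda$-Lipschitz, and fix $x$ with $0<p(x)<1$. Choose a $4$-Lipschitz function $\tau:\mathbb R^d\to[0,1]$ equal to $1$ on $B(x,1/4)$ and $0$ outside $B(x,1/2)$.

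Where $|M-\widehat M|<1/4$, the function $\tau\circ M$ equals $\mathbf 1_{\widehat M=x}$ and is locally constant. By Eq. (14), the complementary set has Gaussian measure at most $C\sqrt\varepsilon$.

Put $v=(\tau\circ M-p(x))\phi$. For small $\varepsilon$,

$$
\|v\|_\infty\le1,\qquad\|v\|_2\ge c_2,\qquad\|\nabla v\|_1\le C(1+\Lambda\sqrt\varepsilon),\qquad|\widehat v-A_x|\le C\sqrt\varepsilon.
$$

Write $\phi_\sigma$ for the density of $\sigma Z$. By Eq. (15), the Fourier energy of $v$ on $|\eta|\le R$ tends to zero. Outside this ball, $1-e^{-|\eta|^2/(2R^2)}\ge1-e^{-1/2}$. Hence

$$
c_3\le\|v-v*\phi_{1/R}\|_2^2\le2\|v-v*\phi_{1/R}\|_1\le\frac{C(1+\Lambda\sqrt\varepsilon)}R.
$$

For small $\varepsilon$, this gives $\Lambda^2\varepsilon\ge c_4\log(1/\varepsilon)$. If $\varepsilon\le1/\Lambda$, we conclude that $\varepsilon\ge c_4\Lambda^{-2}\log\Lambda$. If $\varepsilon>1/\Lambda$, the same bound is immediate for large $\Lambda$.

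When $b\equiv0$, the second-moment comparison gives Eq. (14) directly. Cancelling the fresh-noise characteristic function shows that $M(U)$ converges in law to $X$ as $\varepsilon\to0$. The Gaussian $L^1$ Poincaré inequality, $\mathbb E|h-\mathbb Eh|\le C\,\mathbb E|\nabla h|$, applied to $h=\tau\circ M$ then gives

$$
2p(x)(1-p(x))-o(1)\le C\Lambda\sqrt\varepsilon.
$$

Thus $\varepsilon\ge c_5\Lambda^{-2}$.

### E.3. Upper bounds

Let $G_0$ be a $2\pi$-periodic step function that equals each sequence $x$ on a fraction $p(x)$ of its period. Let $G$ be its moving average over a window of length $\delta$. Then $G$ takes values in $\mathcal C$, is $C/\delta$-Lipschitz, and differs from $G_0$ on a fraction at most $C\delta$ of the period.

Take $M(u)=G(Nu_1)$ with $N\ge1$. Let $q$ be its query density at $(b,c)$, and put

$$
\sigma^2=b^2+c^2,\qquad\bar q(y)=\frac1{2\pi}\int_0^{2\pi}\phi_\sigma(y-G(t))\,dt.
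$$

With $\Psi(t,u)=\phi_c(y-G(t)-bu)\phi(u)$, we have $q(y)=\int\Psi(Nu_1,u)\,du$. Completing the square gives

$$
\left|\int\Psi(t,u)e^{imNu_1}du\right|=\phi_\sigma(y-G(t))\,e^{-m^2N^2c^2/(2\sigma^2)}.
$$

Expand $\Psi$ in $t$ by Fejér means, which converge pointwise and are dominated by $C\phi(u)$. The mode $m=0$ contributes $\bar q$. Since $c/\sigma$ is bounded below on the support of $\nu$, the other modes give $|q-\bar q|\le Ce^{-c_6N^2}\bar q$.

Let $p_\sigma$ be the teacher density. Since $\mathcal C$ is bounded, $\sup_{z\in\mathcal C}\phi_\sigma(y-z)\le Ce^{C|y|}p_\sigma(y)$. Therefore

$$
|q(y)/p_\sigma(y)-1|\le C(\delta+e^{-c_6N^2})e^{C|y|}.
$$

Bounding KL by the $\chi^2$ divergence yields $\mathcal L_\nu(M)\le C(\delta^2+e^{-2c_6N^2})$. Choose $N=\sqrt{(\log\Lambda)/c_6}$ and $\delta=CN/\Lambda$. Then $M$ is $\Lambda$-Lipschitz and has loss $O(\Lambda^{-2}\log\Lambda)$.

If $b\equiv0$, use $M(u)=G(2\pi\Phi(u_1))$, where $\Phi$ is the standard normal distribution function. Now $q=\bar q$, and $\delta=C/\Lambda$ gives loss $O(\Lambda^{-2})$.

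Finally, let $b\equiv b_0>0$. Solve the probability-flow equation

$$
\frac{dy_a}{da}=\mathbb E[X\mid Z+aX=y_a],\qquad y_0=u.
$$

Its velocity lies in $\mathcal C$ and has Jacobian $a\,\mathrm{Cov}(X\mid Z+aX=y)$, whose norm is at most $aL$. The flow is therefore Lipschitz up to $a=1/b_0$. By the continuity equation, $y_a(U)\overset d=Z+aX$.

The map $M(u)=b_0(y_{1/b_0}(u)-u)$ is Lipschitz. It is an average of velocities in $\mathcal C$, so it is categorical. It satisfies $M(U)+b_0U\sim P_{b_0}$, and hence has zero loss. □
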